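# How Many Independent Fingerprint Bits Can a Fixed Projection Extract from Correlated Gaussian Data?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Binary fingerprints are often obtained as the signs of a content independent linear transform, and their bits are then treated as independent. We determine how many bits can be made independent in this way when the data are $N=n^d$ samples, on a $d$-dimensional cube, of a stationary Gaussian field with an unknown smooth positive spectrum. The supremum of the rates at which the fingerprint can be asymptotically uniform in total variation is exactly $1/\binom{d+\lfloor d/4\rfloor}{d}$ bits per sample. It equals 1 for signals, images and video, and falls to 1/5 in dimension four. For orthonormal projections we also find the exact exponent of the smallest worst-case entropy deficit, at every rate outside a discrete set. The converses use only finitely many Gauss-Markov fields. The matching transform is an FFT followed by a fixed block transform.**

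## I. Introduction

Content identification, authentication and biometric systems replace high dimensional data by binary fingerprints. A standard extractor applies a linear transform and keeps the signs of $L$ outputs. The design goal is maximum entropy, and performance analyses usually assume $L$ independent fair bits. Multimedia data are correlated, so the transform has to remove a correlation that is not known in advance.

The Karhunen-Loève transform (KLT) makes Gaussian data exactly independent, but it requires their covariance [1]. Fixed bases such as the discrete cosine transform (DCT) are used in its place [2]. Their classical justification is that, for stationary sequences, the residual correlation *per sample* tends to zero [3], [4]. This does not make the fingerprint as a whole close to uniform.

Random projections (RP) are a second substitute. Farhadzadeh *et al.* [5] bound every off-diagonal covariance of projected Gauss-Markov data by $O(\sqrt{\ln L/N})$ with high probability, and infer that the bits are asymptotically independent. An entrywise bound does not control the joint law when $L$ grows. For a random $\pm1/\sqrt N$ matrix and data covariance $\mathbf K$, the squared off-diagonal covariances have expected sum $L(L-1)\operatorname{tr}(\mathbf K^2)/N^2$. At any fixed rate $L/N$, this is of order $N$. Bounds on the joint law under Gaussian RP are given in [6].

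The goal of this paper is to answer the underlying question for all linear transforms at once. We consider stationary Gaussian data on a cube of $N=n^d$ samples. The spectrum ranges over any uniformly smooth and positive class that contains the separable Gauss-Markov models with correlation coefficients in some interval. Put
$$r_s=\binom{d+s}{d},\qquad s=0,1,2,\dots$$
We prove two statements.

- The supremum of the rates $L/N$ at which a content independent matrix can give an asymptotically uniform fingerprint is $1/r_{\lfloor d/4\rfloor}$.
- At a fixed rate strictly between $1/r_s$ and $1/r_{s-1}$, the best matrix with orthonormal rows has worst-case entropy deficit $n^{d-4s+o(1)}$. This is the deficit of the whole fingerprint, in bits.

For $n\times n$ images, every complete orthonormal basis, including the DCT, loses at least order $n$ bits in the worst case. Giving up an arbitrarily small fixed fraction of the outputs, and changing the transform, reduces the loss to $n^{-2+o(1)}$ bits.

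To our knowledge these limits have not been determined before. The closest results come from spectral estimation. For $d=1$, the law of the Fourier coefficients is contiguous to a product law [7], and the statistical experiment is asymptotically equivalent to one with independent observations [8]. Dahlhaus and Künsch [9] showed that tapering removes the edge bias of Whittle estimators for $d\le3$. Their restriction comes from the same $n^{-2}$ effect that governs our case $s=1$, but they do not obtain independent coefficients or a converse over transforms. Simultaneous approximate diagonalization of commuting operators, without a finite window or a rate constraint, was studied by Voiculescu [10].

Our proofs connect decorrelation to cubature. The converse adapts Stroud's count of cubature nodes [11] and an inequality of Hörmander [12]. The construction uses the Gaussian cubature of Berens, Schmid and Xu [13], truncated coordinate operators as in [14], and a cutoff modeled on the IMS localization formula [15]. Its main new step repairs all boundary errors inside a vanishing fraction of the available dimensions.

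Section II contains the analysis, Section III lists numerical values, and Section IV concludes.

**Notations:** $\|\cdot\|$ is the Euclidean, $L^2$ or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $\Pi_q$ is the space of real polynomials in $d$ variables of total degree at most $q$, so $\dim\Pi_s=r_s$. The letters $\alpha,\gamma$ denote multi-indices. The positive constants $c,C$ may depend on the fixed parameters, but not on $n$ or on the projection matrix. An *orthoprojector* is a matrix with orthonormal rows.

## II. Statistical Analysis

The data $\mathbf X$ are the samples of a real zero-mean stationary Gaussian field on the window $\{-\lfloor n/2\rfloor,\dots,\lceil n/2\rceil-1\}^d$. Let $f$ be its spectral density on the torus $\mathbb T^d=[-\pi,\pi]^d$, and let $\mathbf K_f$ be the covariance of $\mathbf X$. For vectors on the window,
$$\langle \mathbf K_f w,w'\rangle=\int_{\mathbb T^d}f\,\hat w\,\overline{\hat w'},\qquad \hat w(\xi)=(2\pi)^{-d/2}\sum_x w(x)e^{-ix\cdot\xi}.\tag{1}$$
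The separable Gauss-Markov field [1] has covariance $\prod_a\rho_a^{|x_a-x'_a|}$ and spectrum
$$f_{\boldsymbol\rho}(\xi)=\prod_{a=1}^d\frac{1-\rho_a^2}{1-2\rho_a\cos\xi_a+\rho_a^2}.\tag{2}$$

A class $\mathcal F$ of spectra is *regular* if its members have a common positive lower bound and, for each order, a common bound on their partial derivatives of that order, including order zero. It is *admissible* if it is regular and contains (2) for all $\boldsymbol\rho\in I^d$, where $I\subset(0,1)$ is a nondegenerate closed interval. These Gauss-Markov spectra alone form an admissible class.

For a real $L\times N$ matrix $\mathbf W$, the fingerprint is $\mathbf B=\operatorname{sign}(\mathbf{WX})\in\{\pm1\}^L$. We use three quantities:

- $\Delta(\mathbf W,f)=L-H(\mathbf B)$ is the entropy deficit in bits.
- $\mathrm{TV}(\mathbf W,f)$ is the total variation distance of $\mathbf B$ from the uniform law.
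- $\mathbf A(\mathbf W,f)$ is the correlation matrix of $\mathbf{WX}$ minus the identity, defined when no row of $\mathbf W$ is zero.

### A. Residual Correlation and Entropy

We first reduce the statistics of the bits to the matrix $\mathbf A$.

**Lemma 1.** With absolute constants:

(i) If $\|\mathbf A\|\le\frac12$, the relative entropy of $\mathbf{WX}$ from the product of its marginals is at most $\frac12\|\mathbf A\|_F^2$ nats, and $\Delta\le\|\mathbf A\|_F^2$.

(ii) $\Delta\ge c\|\mathbf A\|_F^2/\max(1,\|\mathbf A\|)$.

(iii) $\mathrm{TV}\ge c\min(1,\|\mathbf A\|_F)$.

*Proof:* The relative entropy in (i) is $-\frac12\ln\det(\mathbf I+\mathbf A)$. Use $\operatorname{tr}\mathbf A=0$, the bound $t-\ln(1+t)\le t^2$ for $|t|\le\frac12$, and data processing.

For the other parts put $S(b)=b^T\mathbf Ab$. The arcsine law gives
$$E\,S(\mathbf B)=\frac2\pi\sum_{i\ne j}A_{ij}\arcsin A_{ij}\ge\frac2\pi\|\mathbf A\|_F^2.\tag{3}$$
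Let $E_0$ denote expectation for uniform signs, so that $E_0S=0$. Decoupling and comparison with independent standard Gaussian vectors $G,G'$, as in [16], give
$$E_0e^{\lambda S}\le Ee^{4\lambda G^T\mathbf AG'}=\det(\mathbf I-16\lambda^2\mathbf A^2)^{-1/2}\le e^{16\lambda^2\|\mathbf A\|_F^2}$$
whenever $32\lambda^2\|\mathbf A\|^2\le1$. The variational inequality $\Delta\ln2\ge\lambda ES(\mathbf B)-\ln E_0e^{\lambda S}$, with $\lambda=1/(50\max(1,\|\mathbf A\|))$, proves (ii).

For (iii), first let $\|\mathbf A\|_F\le\frac12$. Let $1+g$ be the density of $\mathbf B$ with respect to the uniform law, and take norms under $E_0$. Data processing for the $\chi^2$ divergence gives
$$\|g\|_2^2\le\det(\mathbf I-\mathbf A^2)^{-1/2}-1\le C\|\mathbf A\|_F^2.$$
Bonami's inequality for polynomials of degree two [17] gives $\|S\|_4\le3\|S\|_2=3\sqrt2\|\mathbf A\|_F$. By (3) and Hölder's inequality,
$$\frac2\pi\|\mathbf A\|_F^2\le E_0[gS]\le\|g\|_1^{1/2}\|g\|_2^{1/2}\|S\|_4 .$$
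Hence $\|g\|_1\ge c\|\mathbf A\|_F$.

If $\|\mathbf A\|_F>\frac12$, take a minimal index set $J$ whose principal submatrix satisfies $\|\mathbf A_J\|_F>\frac14$. If $|J|=2$, the arcsine law for that pair gives $\mathrm{TV}\ge c$. Otherwise, summing over deletions of one index gives $(|J|-2)\|\mathbf A_J\|_F^2\le|J|/16$. So $\|\mathbf A_J\|_F\le\frac12$, and the first case applies to the bits in $J$. ■

### B. Gauss-Markov Data Analysis

The converse rests on the following uncertainty inequality, a discrete form of the one in [12].

**Lemma 2.** Let $w$ be supported on the window, and let $P$ be a trigonometric polynomial of degree at most $s$ in each variable. Then
$$\|(\partial^\gamma P)\hat w\|\le(Cn)^{|\gamma|}\|P\hat w\|,$$
where $C$ depends only on $s$.

*Proof:* Let $F$ be a polynomial in one variable of degree less than $n'$, and let $G=(z-z_0)F$. The coefficients of $F$ satisfy
$$F_k=\sum_{j\ge0}z_0^jG_{k+1+j}\quad\text{if }|z_0|\le1,\qquad F_k=-\sum_{j\ge0}z_0^{-j-1}G_{k-j}\quad\text{if }|z_0|>1.$$
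Only $j<n'$ contributes, so $\|F\|\le n'\|G\|$ on the unit circle.

Now freeze all variables except $\xi_a$ and put $z=e^{i\xi_a}$. Up to a power of $z$, $\hat w$ is a polynomial of degree less than $n$. Also $P=z^{-s}\tilde P(z)$ with $\deg\tilde P\le2s$. Write $\tilde P'=\sum_j\tilde P/(z-z_j)$, summing over the roots. The preceding bound gives $\|\tilde P'\hat w\|\le2s(n+2s)\|\tilde P\hat w\|$ on this circle, and this is trivial if $\tilde P$ is constant.

Since $|\partial_aP|\le|\tilde P'|+s|P|$, integration over the other variables proves the case $|\gamma|=1$. Derivatives of $P$ obey the same degree bound, so we can iterate. ■

**Proposition 1 (Unavoidable residual correlation).** Fix $s\ge0$, $R>1/r_s$, $w_0\ge1$, and a set $I_s\subset(0,1)$ of $2s+1$ numbers. For all large $n$, every matrix $\mathbf W$ with at least $RN$ rows, all of unit length, and with $\|\mathbf W\|\le w_0$ satisfies
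$$\max_{\boldsymbol\rho\in I_s^d}\|\mathbf A(\mathbf W,f_{\boldsymbol\rho})\|_F^2\ge c\,n^{d-4s}.\tag{4}$$

*Proof:* Write $\cos\xi=(\cos\xi_1,\dots,\cos\xi_d)$ and put
$$Z(t)=\prod_{\rho\in I_s}(1-2\rho t+\rho^2),\qquad \omega(\xi)=\prod_{a=1}^d\frac1{Z(\cos\xi_a)}.$$
The weight $\omega$ is bounded above and below by positive constants. The polynomial $Z$ has $2s+1$ simple roots. By partial fractions in each variable, every function $(\cos\xi)^\alpha\omega(\xi)$ with $|\alpha|\le2s$ is a fixed linear combination of the spectra $f_{\boldsymbol\rho}$, $\boldsymbol\rho\in I_s^d$.

We first discard the rows that are concentrated near critical points of the cosine. The rows $w_i$ satisfy $\sum_i|\hat w_i(\xi)|^2\le(2\pi)^{-d}w_0^2N$ at every $\xi$. The complement of
$$\mathcal G=\{\xi:\ |\sin\xi_a|\ge\delta\text{ for all }a\}$$
has measure at most $C\delta$. So all but $C\delta N$ rows have at least half of their energy in $\mathcal G$. Fix $R'\in(1/r_s,R)$. For a small fixed $\delta$, there are $L'\ge R'N$ such rows, and we keep only these.

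At each point of $\mathcal G$, the map $\xi\mapsto\cos\xi$ is a local diffeomorphism. Hence, for nonzero $p\in\Pi_s$, the derivatives of $P(\xi)=p(\cos\xi)$ of order at most $s$ cannot all vanish at that point. Let $|p|$ be the Euclidean norm of the coefficients of $p$. By compactness,
$$\sum_{|\gamma|\le s}|\partial^\gamma P(\xi)|^2\ge c|p|^2\qquad(\xi\in\mathcal G).$$
Integrating against $|\hat w_i|^2$ and applying Lemma 2, we obtain for every retained row
$$\int p(\cos\xi)^2|\hat w_i|^2\,\omega\ge c\,n^{-2s}|p|^2.\tag{5}$$

Consider the $r_sL'$ functions $(\cos\xi)^\alpha\hat w_i(\xi)$ with $|\alpha|\le s$. They lie in a space of trigonometric polynomials of dimension $(n+2s)^d$. Their Gram matrix $\boldsymbol\Gamma$ in $L^2(\omega)$ is real, and its kernel has dimension at least
$$r_sL'-(n+2s)^d\ge cN.$$
Write $\boldsymbol\Gamma=\boldsymbol\Gamma_0+\boldsymbol\Gamma_1$, where $\boldsymbol\Gamma_0$ contains the blocks that pair a row with itself. By (5), $\boldsymbol\Gamma_0\succeq cn^{-2s}\mathbf I$. On the kernel, $\boldsymbol\Gamma_1$ acts as $-\boldsymbol\Gamma_0$. Therefore
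$$\|\boldsymbol\Gamma_1\|_F^2\ge cN\,n^{-4s}.$$

By (1) and the first paragraph, every entry of $\boldsymbol\Gamma_1$ in block $(i,j)$ is a fixed linear combination of the numbers $\langle\mathbf K_{f_{\boldsymbol\rho}}w_i,w_j\rangle$. The output variances are bounded, so $\|\boldsymbol\Gamma_1\|_F^2$ is at most $C$ times the left side of (4). ■

**Remark 1 (Complete bases).** An orthogonal $N\times N$ matrix does much worse than (4) with $s=1$. Let $\mathbf K_\rho$ be the one-dimensional Gauss-Markov covariance, and let $\rho\ne\tau$ lie in $(0,1)$. The $(1,2)$ entry of the commutator $[\mathbf K_\rho,\mathbf K_\tau]$ is $(\rho-\tau)\sum_{j=1}^{n-2}(\rho\tau)^j$. So the commutator of $\mathbf K_\rho^{\otimes d}$ and $\mathbf K_\tau\otimes\mathbf K_\rho^{\otimes(d-1)}$ has squared Frobenius norm at least $cn^{d-1}$.

Both covariances have bounded norm, and their diagonal parts commute in any orthonormal basis. One of the off-diagonal parts therefore has squared Frobenius norm at least $cn^{d-1}$. By Lemma 1(ii), $\Delta\ge cn^{d-1}$ for that field.

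### C. Stationary Data Analysis

We now construct a matching transform. Throughout this subsection, $s\ge1$, $q=2s-1$ and $r=r_{s-1}$.

On a small frequency cube, a smooth spectrum is close to a polynomial of degree $q$. We therefore seek functions that are orthogonal with respect to every such polynomial and whose inverse Fourier transforms fit inside the window. Each function will occupy $r$ frequencies, placed at the nodes of a cubature rule. The next lemma supplies the nodes. It also shows that any small matrix perturbation of the rule can be realized with positive weights.

**Lemma 3.** There exist distinct nodes $z_1,\dots,z_r\in\mathbb R^d$, weights $\kappa_j>0$ with sum one, finitely many points $y_b\in\mathbb R^d$, and $\delta_0>0$ with the following property. Put $\Lambda(p)=\sum_j\kappa_jp(z_j)$. Let $\nu_b$ be linear functionals on $\Pi_q$, and let $\mathbf T$ be a linear map from $\Pi_q$ to real symmetric matrices of any size. Suppose that
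$$|\nu_b(y^\alpha)-y_b^\alpha|\le\delta_0,\qquad\|\mathbf T(y^\alpha)-\Lambda(y^\alpha)\mathbf I\|\le\delta_0\qquad(|\alpha|\le q).$$
Then there are matrices $0\preceq\mathbf V_b\preceq C\mathbf I$ such that $\mathbf T(p)=\sum_b\nu_b(p)\mathbf V_b$ for all $p\in\Pi_q$.

*Proof:* The rule is that of [13], and we recall its derivation. Let $e(t)\in\mathbb R^d$ be the vector of elementary symmetric polynomials in $t_1,\dots,t_d$. Define
$$\Lambda(p)=c_0\int_{[-1,1]^d}p(e(t))\prod_{a<a'}(t_a-t_{a'})^2\,dt,$$
with $c_0$ chosen so that $\Lambda(1)=1$. For $p\in\Pi_q$, the integrand has degree at most $q+2(d-1)=2(s+d-1)-1$ in each variable. The product Gauss-Legendre rule with $s+d-1$ nodes per variable is therefore exact. Tuples with a repeated node contribute zero, and permutations of a tuple have the same image under $e$. There remain $\binom{s+d-1}{d}=r$ distinct nodes, with positive weights.

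The image of the cube under $e$ has interior points. Hence $\Lambda(p)>0$ for every nonzero $p\in\Pi_q$ that is nonnegative on $\mathbb R^d$. By separation, $\Lambda$ is interior to the convex cone generated by the point evaluations. We can thus subtract from $\Lambda$ a small multiple of a sum of evaluations that span the dual of $\Pi_q$, and remain in the cone. This gives
$$\Lambda(p)=\sum_b\beta_b\,p(y_b),\qquad\beta_b>0,$$
where the evaluations at the $y_b$ span the dual of $\Pi_q$.

For small $\delta_0$, the map $p\mapsto(\nu_b(p))_b$ has a uniformly bounded left inverse. So there are uniformly bounded $p_b\in\Pi_q$ with $p=\sum_b\nu_b(p)p_b$ for all $p$. Set
$$\mathbf V_b=\beta_b\mathbf I+\mathbf T(p_b)-\sum_{b'}\beta_{b'}\nu_{b'}(p_b)\mathbf I.$$
Then $\sum_b\nu_b(p)\mathbf V_b=\mathbf T(p)$ and $\|\mathbf V_b-\beta_b\mathbf I\|\le C\delta_0$. It suffices to take $C\delta_0\le\min_b\beta_b$. ■

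We measure localization with Gaussian wave packets. For a large real parameter $m$ and a center $\zeta=(y_0,v)\in\mathbb R^{2d}$, put
$$\varphi_\zeta(y)=(2m)^{d/4}\exp\left(-\pi m|y-y_0|^2-2\pi im\,v\cdot y\right).$$
A function is *carried by* a compact set $E\subset\mathbb R^{2d}$ if it equals $\int\varphi_\zeta\,d\mu(\zeta)$ for a complex measure $\mu$ on $E$ of total variation at most $m^C$. A quantity is *negligible* if it is $O(m^{-a})$ for every $a$, uniformly in all indices. We write $\simeq$ for equality up to a negligible term. All matrices below have size polynomial in $m$, so entrywise and normwise negligibility coincide.

For centers in a bounded set, a Gaussian integral gives
$$|\langle y^\alpha\varphi_\zeta,\varphi_{\zeta'}\rangle|\le Ce^{-\pi m|\zeta-\zeta'|^2/2}.$$
Consequently,
$$\langle y^\alpha u,u'\rangle\simeq0\quad\text{if $u$ and $u'$ are carried by disjoint fixed compact sets.}\tag{6}$$

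**Lemma 4.** Let $R'<1/r$ and $\Omega=(0,1)^d\times(-\frac12,\frac12)^d$. There is a compact subset of $\Omega$ that, for all large $m$, carries at least $R'm^d$ functions $u_i$ satisfying
$$\|u_i\|\simeq1,\qquad\langle y^\alpha u_i,u_j\rangle\simeq0\quad(i\ne j,\ |\alpha|\le q).\tag{7}$$

*Proof:* In the estimates, $p$ ranges over the monomials in $\Pi_q$. Fix $\varepsilon>0$. A small constant $\sigma\in(0,1)$ will be fixed in Step 2.

*Step 1: the main part.* Let $h_0,h_1,\dots$ be the orthonormal Hermite functions of one variable, scaled so that $h_0(y)=(2m)^{1/4}e^{-\pi my^2}$. We use two standard facts [18]. The first is the recurrence
$$y\,h_k=(4\pi m)^{-1/2}\left(\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}\right).\tag{8}$$
The second is that, for complex $\lambda$, the sum $e^{-|\lambda|^2/2}\sum_k\lambda^kh_k/\sqrt{k!}$ equals a packet $\varphi_\zeta$ with $|\zeta|=|\lambda|/\sqrt{\pi m}$, up to a unimodular factor.

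For $k\ge1$, Cauchy's formula on $|\lambda|=\sqrt k$ represents $h_k$ by packets on the circle of radius $\sqrt{k/(\pi m)}$. The total mass is $e^{k/2}k^{-k/2}\sqrt{k!}=O(k^{1/4})$.

Put $M=\lfloor\pi\sigma^2m\rfloor$. The tensor products $h_k$, $k\in\{0,\dots,M-1\}^d$, are then carried by the polydisc
$$\mathcal P=\{(y,v):\ y_a^2+v_a^2\le\sigma^2\text{ for all }a\},\qquad\operatorname{vol}\mathcal P=(\pi\sigma^2)^d.$$
Let $\boldsymbol\Theta_a$ be the matrix of multiplication by $y_a$, compressed to their span. These real symmetric matrices act on different tensor factors, so they commute. By (8), $\|\boldsymbol\Theta_a\|\le\sigma$. Define
$$\mathbf D(p)=\sum_j\kappa_j\,p(z_j+\boldsymbol\Theta),\qquad F_k(y)=\sum_j\sqrt{\kappa_j}\,h_k(y-z_j).$$
The matrices $\mathbf D(p)$ all commute. Our aim is to realize them as the moment matrices of a family of localized functions.

Let $\ell(k)=\min_a(M-1-k_a)$ be the distance from $k$ to the upper boundary of the index box. If $\ell(k)\ge q$, multiplying $h_k$ by a polynomial of degree $q$ does not leave the box. For small $\sigma$, the sets $(z_j,0)+\mathcal P$ are disjoint. So (6) gives
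$$\langle pF_k,F_{k'}\rangle\simeq\mathbf D(p)_{kk'}\qquad\text{if }\ell(k)\ge q.\tag{9}$$

*Step 2: the boundary defect.* Put
$$t_k=\min(1,2^{q-\ell(k)}),\qquad c_k=\sqrt{1-t_k^2},\qquad\mathbf T(p)_{kk'}=\frac{1-c_kc_{k'}}{t_kt_{k'}}\,\mathbf D(p)_{kk'}.$$
Then (9) applies whenever $c_k\ne0$, and
$$\mathbf D(p)_{kk'}=c_kc_{k'}\mathbf D(p)_{kk'}+t_kt_{k'}\mathbf T(p)_{kk'}.\tag{10}$$

The matrix $\mathbf D(p)-\Lambda(p)\mathbf I$ has norm at most $C\sigma$, and its entries vanish unless $|k-k'|_\infty\le q$. For such pairs $|\ell(k)-\ell(k')|\le q$, so
$$0\le\frac{1-c_kc_{k'}}{t_kt_{k'}}\le\frac{t_k^2+t_{k'}^2}{t_kt_{k'}}\le2^{q+1}.$$
On the diagonal this factor equals one. Thus the symmetric matrix $\mathbf T(p)-\Lambda(p)\mathbf I$ has at most $(2q+1)^d$ nonzero entries per row, each at most $C\sigma$ in modulus. Here $C$ is independent of $\sigma$ and $m$. We now fix $\sigma$ so small that $\|\mathbf T(p)-\Lambda(p)\mathbf I\|\le\delta_0$.

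Let $\mathbf S$ be diagonal, with entry $t_k$ if $\ell(k)\le m^{1/4}$ and zero otherwise. Then $\mathbf S\simeq\operatorname{diag}(t_k)$, and its rank $M_0$ satisfies
$$M_0\le d(m^{1/4}+1)M^{d-1}=O(m^{d-3/4}).$$

*Step 3: repairing the defect.* Choose points $v_b$ and small closed cubes centered at $(y_b,v_b)$, disjoint from one another and from the $r$ polydiscs. Take their total volume to be at most $\varepsilon\operatorname{vol}\mathcal P$. Let $\chi\ge0$ be a nonzero smooth bump supported near the origin, and put $g=(\chi*\varphi_0)/\|\chi*\varphi_0\|$. As $m\to\infty$, $g$ converges to $\chi/\|\chi\|$ in the Schwartz space.

In the $v$-projection of cube $b$, choose $M_0$ points $v_{bl}$ at mutual distances at least $m^{-1+1/(2d)}$. This is possible for large $m$, since there is room for $cm^{d-1/2}$ such points. Put
$$g_{bl}(y)=g(y-y_b)e^{-2\pi im\,v_{bl}\cdot y},\qquad\nu_b(p)=\int p(y)|g(y-y_b)|^2dy.$$
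If the support of $\chi$ is small enough, $g_{bl}$ is carried by cube $b$, and the $\nu_b$ satisfy the hypothesis of Lemma 3 for large $m$. Moreover,
$$\langle p\,g_{bl},g_{b'l'}\rangle\simeq\nu_b(p)\,\delta_{bb'}\delta_{ll'}.\tag{11}$$
For $b\ne b'$, this is (6). For $b=b'$ and $l\ne l'$, the left side is the Fourier transform of a function with bounded Schwartz seminorms, at a point of norm at least $m^{1/(2d)}$.

Lemma 3 gives $\mathbf T(p)=\sum_b\nu_b(p)\mathbf V_b$ with $0\preceq\mathbf V_b\preceq C\mathbf I$. Factor $\mathbf S\mathbf V_b\mathbf S=\mathbf G_b^T\mathbf G_b$, where $\mathbf G_b$ is real, has $M_0$ rows and has bounded norm. Define
$$\tilde u_k=c_kF_k+\sum_{b,l}(\mathbf G_b)_{lk}\,g_{bl}.$$
By (6), (9), (11) and finally (10),
$$\langle p\,\tilde u_k,\tilde u_{k'}\rangle\simeq c_kc_{k'}\mathbf D(p)_{kk'}+\big(\mathbf S\mathbf T(p)\mathbf S\big)_{kk'}\simeq\mathbf D(p)_{kk'}.$$

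One orthogonal matrix diagonalizes all the $\mathbf D(p)$, and $\mathbf D(1)=\mathbf I$. Applying it to the $\tilde u_k$ gives $M^d$ functions that satisfy (7). They are carried by the fixed union $E$ of the polydiscs and cubes. Since $\operatorname{vol}E\le(r+\varepsilon)\operatorname{vol}\mathcal P$, their number is at least
$$(1-o(1))\,\frac{m^d\operatorname{vol}E}{r+\varepsilon}.\tag{12}$$

*Step 4: packing.* The same conclusion, with the count (12), holds for every fixed homothetic copy $\zeta+\theta E$ with $\theta>0$. To see this, carry out Steps 1–3 with parameter $\theta^2m$ and apply the dilation $u(y)\mapsto\theta^{-d/2}u(y/\theta)$. It turns packets with parameter $\theta^2m$ into packets with parameter $m$, and multiplies their centers by $\theta$. Then translate and modulate. These operations preserve (7), because $\Pi_q$ is invariant under affine changes of variable.

The set $E$ is compact and has positive volume. By Vitali's covering theorem, finitely many disjoint homothetic copies of $E$ inside $\Omega$ have total volume at least $1-\varepsilon$. Take all their functions together. By (6), they satisfy (7), and their number is at least $(1-o(1))(1-\varepsilon)m^d/(r+\varepsilon)$. For small $\varepsilon$ and large $m$, this exceeds $R'm^d$. ■

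**Proposition 2 (Universal decorrelation property).** Fix $s\ge1$, $0<R<1/r_{s-1}$ and $0<\eta<1$. For all large $n$ there is an orthoprojector $\mathbf W$ with $\lfloor RN\rfloor$ rows, depending only on $d,n,s,R,\eta$, that can be applied in $O(N^{1+\eta})$ arithmetic operations. For every regular class $\mathcal F$, and all $n$ large enough in terms of that class, it satisfies
$$\sup_{f\in\mathcal F}\|\mathbf A(\mathbf W,f)\|\le n^{-2s+\eta/2},\qquad\sup_{f\in\mathcal F}\Delta(\mathbf W,f)\le n^{d-4s+\eta}.\tag{13}$$

*Proof:* Put $m=\lfloor n^{\eta/(5s)}\rfloor$ and $h=2\pi m/n$. Negligible quantities are now smaller than every fixed power of $1/n$. Take the functions $u_i$ of Lemma 4 for some $R'\in(R,1/r)$.

Consider the cubes $Q=\xi_Q+h[0,1)^d$, $\xi_Q\in h\mathbb Z^d$, that lie in $(0,\pi)\times(-\pi,\pi)^{d-1}$. There are $(1+o(1))N/(2m^d)$ of them. For each, put $U_{Qi}(\xi)=h^{-d/2}u_i((\xi-\xi_Q)/h)$, and define a vector on the window by
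$$\psi_{Qi}(x)=\frac{(2\pi)^{d/2}}{N}\sum_{\xi\in Q\cap\frac{2\pi}n\mathbb Z^d}U_{Qi}(\xi)e^{ix\cdot\xi}.$$
We claim that
$$\hat\psi_{Qi}\simeq U_{Qi}\mathbf 1_Q\quad\text{in }L^2(\mathbb T^d).\tag{14}$$

It suffices to check this when $u_i$ is a single packet whose center $(y_0,v)$ lies in a fixed compact subset of $\Omega$. Then $U=U_{Qi}$ has negligible Gaussian tails outside $Q$. Its inverse Fourier transform $\check U(x)$ on $\mathbb R^d$ has modulus proportional to $e^{-\pi m|x/n-v|^2}$, so it has negligible Gaussian tails outside the window.

Extend the sum defining $\psi_{Qi}$ to the whole grid and apply Poisson summation. On the window this gives
$$\psi_{Qi}(x)\simeq\sum_{k\in\mathbb Z^d}\check U(x+nk)\simeq\check U(x).$$
A second Poisson summation gives $\hat\psi_{Qi}(\xi)\simeq\sum_kU(\xi+2\pi k)$, which proves (14).

Vectors from different cubes are exactly orthogonal, because their discrete Fourier supports are disjoint. For the same reason, every $\psi_{Qi}$ is orthogonal to every $\overline{\psi_{Q'j}}$. Within a cube, the Gram matrix is $\simeq\mathbf I$. Multiplying by its inverse square root makes the vectors exactly orthonormal and preserves (14).

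Take as rows of $\mathbf W$ the vectors $\sqrt2\operatorname{Re}\psi_{Qi}$ and $\sqrt2\operatorname{Im}\psi_{Qi}$. They are orthonormal, and there are at least $RN$ of them for large $n$. Applying $\mathbf W$ takes one FFT and one block of size at most $m^d\times m^d$ per cube. The cost is $O(N\log N+Nm^d)=O(N^{1+\eta})$.

Let $f\in\mathcal F$. By (1) and (14), the matrix of $\mathbf K_f$ in the system $\{\psi_{Qi},\overline{\psi_{Qi}}\}$ is block diagonal up to negligible terms. The block of $Q$ has entries
$$\langle\mathbf K_f\psi_{Qi},\psi_{Qj}\rangle\simeq\int_{[0,1)^d}f(\xi_Q+hy)\,u_i(y)\overline{u_j(y)}\,dy.$$
By Taylor's theorem, $f(\xi_Q+hy)=p_Q(y)+O(h^{2s})$ uniformly on the unit cube, where $p_Q\in\Pi_q$ has bounded coefficients. The $u_i$ have negligible tails outside that cube. So, by (7), the polynomial contributes a real diagonal matrix up to negligible terms. The remainder contributes a matrix of operator norm $O(h^{2s})$, since the $u_i$ are nearly orthonormal.

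The block of the conjugate vectors is the conjugate matrix, with the same real diagonal term. Passing to real and imaginary parts mixes each vector only with its own conjugate, and so preserves that term. Thus $\mathbf W\mathbf K_f\mathbf W^T$ is within $Ch^{2s}$ of a diagonal matrix in operator norm.

Its diagonal entries are at least $\inf f$. Hence, for large $n$,
$$\|\mathbf A\|\le Ch^{2s}\le n^{-2s+\eta/2}.$$
This remains true after surplus rows are deleted. Finally, $\|\mathbf A\|_F^2\le N\|\mathbf A\|^2$, and Lemma 1(i) gives the bound on $\Delta$. ■

**Remark 2.** The bound on $\mathbf A$ in (13) uses only second moments. It also holds for non-Gaussian stationary data with spectra in a regular class.

### D. The Number of Independent Bits

Call a rate $R>0$ *achievable* for $\mathcal F$ if there are real $\lfloor RN\rfloor\times N$ matrices $\mathbf W_n$, not necessarily orthoprojectors, with $\sup_{f\in\mathcal F}\mathrm{TV}(\mathbf W_n,f)\to0$. Let $\Delta_n^*(R)$ be the infimum of $\sup_{f\in\mathcal F}\Delta(\mathbf W,f)$ over orthoprojectors with $\lfloor RN\rfloor$ rows.

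**Theorem 1 (Limits of content independent fingerprinting).** Let $d\ge1$ and let $\mathcal F$ be admissible.

(a) The supremum of the achievable rates is
$$R_d^*=\binom{d+\lfloor d/4\rfloor}{d}^{-1}.$$
Every smaller rate is achieved by orthoprojectors whose total entropy deficit tends to zero, uniformly over $\mathcal F$.

(b) If $s\ge1$ and $1/r_s<R<1/r_{s-1}$, then
$$\Delta_n^*(R)=n^{d-4s+o(1)}.$$

*Proof:* For (b), Proposition 2 gives the upper bound, since $\eta$ is arbitrary. For an orthoprojector, $\|\mathbf A\|\le\sup f/\inf f$ is bounded. Proposition 1, applied with $I_s\subset I$ and a rate slightly below $R$, and Lemma 1(ii) then give $\Delta_n^*(R)\ge cn^{d-4s}$.

For (a), first let $R<R_d^*$. Apply Proposition 2 with $s=\lfloor d/4\rfloor+1$ and $\eta=\frac12$. Since $d-4s\le-1$, we get $\Delta\le n^{-1/2}$. Pinsker's inequality gives $\mathrm{TV}\to0$, uniformly over $\mathcal F$.

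Now let $R>R_d^*$, put $s=\lfloor d/4\rfloor$, and fix $I_s\subset I$. We show that, for large $n$, every matrix with $\lfloor RN\rfloor$ rows satisfies
$$\max_{\boldsymbol\rho\in I_s^d}\mathrm{TV}(\mathbf W,f_{\boldsymbol\rho})\ge c.\tag{15}$$
A zero row gives a constant bit, and (15) follows. Otherwise normalize the rows, which does not change the fingerprint.

If $\|\mathbf A\|_F>1$ for one of these fields, Lemma 1(iii) gives (15). If not, take any one of their spectra $f$. Then $\|\mathbf W\mathbf K_f\mathbf W^T\|\le2\sup f$, so $\|\mathbf W\|^2\le2\sup f/\inf f$. Proposition 1 now gives $\|\mathbf A\|_F^2\ge cn^{d-4s}\ge c$ for one of the fields. Lemma 1(iii) again gives (15). ■

**Remark 3.** Inequality (15) holds for every matrix and involves a fixed finite set of fields. It therefore also covers matrices generated from a key independent of the data, when uniformity is required given the key. For one of the fields, the distance averaged over the key is at least $c(2s+1)^{-d}$.

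The construction also justifies the memoryless channel model used to evaluate identification systems.

**Corollary 1 (Independent bit errors).** Let $R<R_d^*$, and use the orthoprojectors from the proof of Theorem 1(a). Let the content $\mathbf X$ and the distortion $\mathbf Z$ be independent zero-mean stationary Gaussian fields with spectra in a regular class. Then the joint law of $\operatorname{sign}(\mathbf{WX})$ and $\operatorname{sign}(\mathbf W(\mathbf X+\mathbf Z))$ is within $o(1)$ in total variation of the input-output law of $L$ independent binary symmetric channels with independent fair inputs. The crossover probabilities are
$$P_i=\frac1\pi\arctan\sqrt{\frac{\operatorname{Var}(\mathbf{WZ})_i}{\operatorname{Var}(\mathbf{WX})_i}}.$$

*Proof:* By (13), Lemma 1(i) and Pinsker's inequality, each of $\mathbf{WX}$ and $\mathbf{WZ}$ is within $o(1)$ of the product of its marginals. The two vectors are independent. Under the product laws the pairs of bits are independent, and the arcsine law gives $P_i$. ■

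## III. Numerical Values

The tables below evaluate Theorem 1. No simulations are involved.

*Table I. Supremum of the achievable rates, in independent bits per sample.*

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $R_d^*$ | 1 | 1 | 1 | 1/5 | 1/6 | 1/7 | 1/8 | 1/45 |

*Table II. Smallest worst-case entropy deficit of an orthoprojector, up to a factor $n^{o(1)}$, with the corresponding range of rates. The last column is the lower bound of Remark 1.*

| $d$ | $s=1$ | $s=2$ | $s=3$ | Complete basis |
|---|---|---|---|---|
| 1 | $n^{-3}$ on $(\frac12,1)$ | $n^{-7}$ on $(\frac13,\frac12)$ | $n^{-11}$ on $(\frac14,\frac13)$ | $\ge c$ |
| 2 | $n^{-2}$ on $(\frac13,1)$ | $n^{-6}$ on $(\frac16,\frac13)$ | $n^{-10}$ on $(\frac1{10},\frac16)$ | $\ge cn$ |
| 3 | $n^{-1}$ on $(\frac14,1)$ | $n^{-5}$ on $(\frac1{10},\frac14)$ | $n^{-9}$ on $(\frac1{20},\frac1{10})$ | $\ge cn^2$ |
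| 4 | $n^{0}$ on $(\frac15,1)$ | $n^{-4}$ on $(\frac1{15},\frac15)$ | $n^{-8}$ on $(\frac1{35},\frac1{15})$ | $\ge cn^3$ |

## IV. Conclusions

For stationary Gaussian data with smooth positive spectra, we have determined what it costs a sign fingerprint to use a fixed transform in place of the KLT. In dimensions one to three it costs no rate: a single fast transform gives almost one asymptotically independent fair bit per sample. From dimension four on, it costs at least four fifths of the bits, even if the data are known to follow one of finitely many Gauss-Markov models. In every dimension, the optimal rate is the reciprocal of the number of nodes of a Gaussian cubature rule.

The results are asymptotic, and the constants have not been optimized for practical image sizes. The transform is public, and no secrecy is claimed for it. The behavior exactly at the rates $1/r_s$, and the size of the factor $n^{o(1)}$, remain open.
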